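\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multicalibration at the Size of Multiaccuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a multicalibrated predictor has to be. Boosting on level sets fits separate weak hypotheses for each prediction value, and the best known constructions combine on the order of $\eps^{-3}$ hypotheses to reach swap multicalibration error $\eps$. The much weaker goal of multiaccuracy needs on the order of $\eps^{-2}$. We show that this gap is not inherent: for every distribution and every class $\cH$ of bounded functions, there is a swap multicalibrated predictor computed by a program of total size $\eps^{-2-o(1)}$. More generally, we determine the optimal exponent for labels in every fixed dimension $d$. It is $d+1$, whereas level set boosting gives $d+2$. For $k$-class prediction the optimal size is therefore $\eps^{-k-o(1)}$. Our construction is a recursive boosting algorithm that tries to replace each of its intermediate models by a small imitation, and turns every failure to do so into fast progress. The predictor is randomized. For finite classes we derandomize it with hash functions, which gives a version of the multicalibration theorem for Boolean circuits whose size depends on the accuracy as $\eps^{-2-o(1)}$.
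\end{abstract}

\section{Introduction}
We study the size of the models that boosting needs in order to achieve multicalibration. \citet{globus2023} showed that multicalibration with respect to a class $\cH$ can be understood as boosting for regression with weak learners from $\cH$. They also showed that it implies Bayes optimality exactly when $\cH$ satisfies a weak learning condition. A basic quantitative question about any form of boosting is how many weak hypotheses the final model must contain. For classification this was settled by \citet{freund1995}. We settle the exponent for multicalibration, and find that it is smaller than the one given by the standard potential argument. For real valued labels it coincides with the exponent for multiaccuracy, which imposes no condition on level sets at all.

\paragraph{Multicalibration}
Let $\cD$ be a distribution over pairs $(x,y)$ with $y\in[0,1]$, and let $\cH$ be a class of functions with values in $[-1,1]$. A predictor $f$ is \emph{multiaccurate} if the residual $y-f(x)$ has correlation at most $\eps$ with every $h\in\cH$. It is \emph{multicalibrated} \citep{hebert2018} if this remains true after conditioning on the prediction $f(x)=v$. We use the strong form of this requirement, in which each level set may be tested with a different $h$. It is called \emph{swap} multicalibration \citep{gopalan2023swap}, and is closely related to the \emph{strict} multicalibration of \citet{dwork2023}. It says that $f$ divides the population into parts on each of which the label mean looks constant to $\cH$. This is the property used to derive accuracy from a weak learning condition. It is also the property behind the applications of multicalibration in complexity theory \citep{casacuberta2024}, where the size of $f$ determines how much is lost in the resulting reductions.

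\paragraph{Boosting and Model Size}
A hypothesis that witnesses a failure of multiaccuracy can be used to lower squared error by about $\eps^2$. Hence $O(\eps^{-2})$ hypotheses suffice \citep{trevisan2009,hebert2018}. A hypothesis that witnesses a failure of multicalibration may help on only one of $1/\eps$ level sets. It then lowers squared error by about $\eps^3$, and the same argument gives $O(\eps^{-3})$. This is the best bound we know of in prior work. In particular, \citet{casacuberta2026} obtain swap multicalibration with $O(\eps^{-3})$ calls to a weak learner, and obtain $O(\eps^{-2})$ for a smooth relaxation. For labels in $[0,1]^d$ there are $\eps^{-d}$ level sets and the argument gives $O(\eps^{-(d+2)})$. The cost of multicalibration has been one motivation for studying weaker notions \citep{gopalan2022low,gopalan2023loss,casacuberta2025}.

The extra factor looks hard to avoid, since different level sets can depend on unrelated features. But the level sets are ours to choose. A level set can mix subpopulations with different label means, provided $\cH$ cannot tell them apart, and mixing dilutes the features that matter to each one. If instead $\cH$ can tell them apart, then we can try to use $\cH$ to recompute the current model more cheaply. Our algorithm exploits this alternative at every scale.

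\subsection{Our Results}
We measure a predictor by the size of a straight line program that computes it. Each evaluation of a function in $\cH$ and each arithmetic operation costs one. The dimension $d$ is fixed throughout.

\begin{theorem}[Main theorem]\label{thm:main}
For every distribution with labels in $[0,1]^d$, every class $\cH$ of $[-1,1]$-valued functions, and every $\eps\in(0,1/2)$, there is a randomized predictor with swap multicalibration error at most $\eps$ and size at most
$$\eps^{-(d+1)}\cdot\exp\left(O\big(\sqrt{\log(1/\eps)}\big)\right).$$
Conversely, for every small enough $\eps$ there are a distribution and a finite class for which every such predictor uses $\Omega(\eps^{-(d+1)})$ distinct members of $\cH$, however it combines them.
\end{theorem}

For $d=1$ the lower bound holds already for multiaccuracy. Multiaccuracy needs only $O(\eps^{-2})$ hypotheses in every fixed dimension. So the two notions have the same exponent for real valued or binary labels, and different exponents as soon as there are three classes.

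The upper bound is organized around \emph{splits}. A split of strength $\Lambda$ is a bit $b(x)$ whose covariance with some coordinate of the label is at least $\Lambda$. A weak hypothesis gives a split of strength $\eps$. Level set boosting turns about $K^{d+2}$ splits of strength $\Lambda$ into one of strength $K\Lambda$, by updating $K^d$ level sets for $K^2$ rounds. Iterating this gives the exponent $d+2$.

In Section \ref{sec:distill} we show how to \emph{distill} a split before using it. We train a small model to imitate the split, and prove that one of three things happens:
\begin{enumerate}
\item The small model is about as useful as the split. We then discard the split, together with all of the hypotheses inside it.
\item We find a test that supports a step $K$ times longer than usual.
\item We find a part of the population that is already multicalibrated and can be set aside.
\end{enumerate}
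Only the last two outcomes require us to keep the split, and each of them is worth $K$ ordinary steps. In Section \ref{sec:algorithm} we use this to keep only $O(K^{d+1})$ splits at each scale, which proves the upper bound. There we also derive consequences in the setting of \citet{globus2023}: their $\ell_2$ multicalibration guarantee with error $\alpha$ can be met with $\alpha^{-1-o(1)}$ weak hypotheses in place of $O(\alpha^{-2})$, and a weak learner with correlation $\gamma$ can be boosted to a nearly Bayes optimal regression function of size $\gamma^{-2-o(1)}$.

In Section \ref{sec:lower} we prove the lower bound. In Section \ref{sec:deterministic} we remove the randomness from the predictor when $\cH$ is finite and the program may also evaluate hash functions, and we state the consequence for Boolean circuits.

Our results concern the size of the final model. The training procedure needs only a weak learner and access to the distribution, but it makes $\eps^{-(d+2)-o(1)}$ calls to the weak learner and discards most of the answers. We do not improve the number of calls, and we do not know whether the subpolynomial factor in Theorem \ref{thm:main} is needed.

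\subsection{Additional Related Work}
Boosting by splitting and merging level sets goes back to \citet{mansour2002}. It was extended to real valued targets by \citet{kalai2004} and applied to multicalibration by \citet{gopalan2022omni} and \citet{globus2023}. Our outer loop is an algorithm of this kind. Amplifying an advantage recursively is the structure of the first boosting algorithm \citep{schapire1990}. Our inner loop uses exponential weights in the style of AdaBoost \citep{freund1997}. It is modeled on the alternative in the hard-core lemma of \citet{impagliazzo1995}: either a bit can be computed by a small combination of hypotheses, or it is unpredictable on a dense set. That lemma does not suffice here, because a set on which the bit is unpredictable need not be one on which the \emph{label} is unpredictable. Training a small model to imitate a large one is known as model compression \citep{bucilua2006}.

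Lower bounds of order $\eps^{-2}$ are known for boosting and for black box hard-core constructions \citep{freund1995,lu2011}. Our lower bound is a direct sum of the familiar majority example. \citet{hu2025} show that an exponential dependence on the number of classes is unavoidable for multicalibration; we determine the exponent for each fixed number of classes.

Two bounds of order $\eps^{-2}$ follow from the standard argument and should not be confused with ours. A layered model \emph{evaluates} only about $\eps^{-2}$ hypotheses on any one input, although it stores $\eps^{-3}$. And if a single $h$ must serve as the test on all level sets, then $\eps^{-2}$ distinct hypotheses suffice, each stored with a table of $1/\eps$ coefficients. Sample complexity is a separate question, studied by \citet{collina2026}, \citet{noarov2026} and \citet{okoroafor2026}. There the optimal exponent for real valued labels is $3$.

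\section{Preliminaries}
Let $\cD$ be a distribution over $\cX\times[0,1]^d$, and write $f^*(x)=\E[y\mid x]$ for the Bayes optimal predictor. Let $\cH$ be a class of measurable functions $h:\cX\to[-1,1]$. Without loss of generality $\cH$ contains the constant $1$ and is closed under negation. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$. We write $\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_d$ for the standard basis.

\begin{definition}[Swap multicalibration]
A randomized predictor $f$ assigns to each $x$ a distribution over a finite subset of $[0,1]^d$. Its swap multicalibration error is
$$\err(f)=\sum_v\ \sup_{h\in\cH,\ i\le d}\Big|\E\big[\ind[f(x)=v]\,h(x)(y_i-v_i)\big]\Big|,$$
where the expectation includes the randomness of $f$.
\end{definition}

\begin{definition}[Size]
A \emph{program} is a sequence of gates. Each gate evaluates some $h\in\cH$ at the input $x$, loads a real constant, or applies one of $+,-,\times,\div$ or a comparison to earlier gates. (Division by zero returns zero.) A list of functions has \emph{size} at most $c$ if they all appear as gates of one program with at most $c$ gates. The size of a randomized predictor is the size of the list of functions $x\mapsto\Pr[f(x)=v]$.
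\end{definition}

We build predictors out of fractional subsets of the domain.

\begin{definition}[Pieces and covers]
A \emph{piece} is a function $w:\cX\to[0,1]$. Its \emph{mass} is $\E[w(x)]$, and we ignore pieces of mass zero. We write $\cD_w$ for $\cD$ reweighted by $w$, and $\bar y_w$ for the label mean under $\cD_w$. The piece is \emph{$\eps$-flat}, or simply \emph{flat}, if for all $h\in\cH$ and $i\le d$:
$$\Big|\E_{\cD_w}\big[h(x)(y_i-\bar y_{w,i})\big]\Big|\le\eps.$$
A \emph{cover} is a finite list of flat pieces whose sum is at most $1$ everywhere. Its mass is the sum of their masses.
\end{definition}

Our algorithms interact with $\cH$ only by asking whether a piece is flat and, if it is not, receiving a violating pair $(h,i)$. We refer to this as a call to the weak learner.

\begin{definition}[Tests and splits]
Write $r=y-\E[y]$. A \emph{test} is a function $a:\cX\to[-1,1]^d$. A \emph{split of strength $\Lambda$} is a function $b:\cX\to\{-1,+1\}$ with $\E[b(x)r_i]\ge\Lambda$ for some $i$.
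\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $w$ is not flat, then for every $v\in\R^d$ there are $h\in\cH$ and $i$ with $\E[w\,h\,(r_i-v_i)]>\frac{\eps}{2}\E[w]$.
\item If $g:\cX\to[-1,1]$ satisfies $\E[g\,r_i]\ge\Lambda$, then some threshold of $g$ is a split of strength $\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $|\E_{\cD_w}[h\,(r_i-v_i)]|\le\eps/2$ for all $h$ and $i$. Taking $h=1$ shows that $v_i$ is within $\eps/2$ of $\E_{\cD_w}[r_i]$, so $w$ is flat by the triangle inequality. For the second part, $g(x)$ is the expectation of $\sign(g(x)-t)$ over a uniform $t\in[-1,1]$.
\end{proof}

Throughout the next two sections we fix $\eps$ and a number $K\ge50d$, and we set
$$\kappa=K^{-10}/12.$$

\section{Distilling a Split}\label{sec:distill}
In this section we are given a split $b$ that may be very large, and we try to replace it with something small. The cost of the attempt will not depend on the size of $b$.

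\begin{theorem}\label{thm:distill}
Let $\eps\le\Lambda\le1$. There is a number
$$s(\Lambda)=O\big(K^{4d+26}(\Lambda/\eps)^{d+1}\big)$$
with the following property. Given any distribution and any split $b$ of strength $\Lambda$ and size $c$, Algorithm \ref{alg:distill} returns one of:
\begin{enumerate}
\item a \emph{cheap test}: a test $a$ of size at most $s(\Lambda)$ with $\E\ip{a}{r}\ge\Lambda/12$;
\item a \emph{steep test}: a test $a$ of size at most $c+s(\Lambda)$ with $\E\ip{a}{r}-K\Lambda\,\E\|a\|^2\ge\Lambda/24$;
\item a cover of size at most $c+s(\Lambda)$ and mass at least $2\kappa$, whose pieces have disjoint supports and take no nonzero value below $K^{-8}/3$.
\end{enumerate}
\end{theorem}

The small model cannot evaluate $b(x)$, so it follows both possibilities. For each \emph{branch} $\sigma\in\{-,+\}$ it maintains a vector $a_\sigma(x)\in\R^d$, which is the test it would use if $b(x)=\sigma$. It also maintains a number $\pi_\sigma(x)>0$, which records the evidence against that branch. We always have $\pi_+\pi_-=1$. We write $a_b$ for the function $x\mapsto a_{b(x)}(x)$, and similarly for other quantities indexed by a branch. Progress is measured by the potential
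$$\Phi=\E\Big[\ip{a_b}{r}-\phi(a_b)-\frac{\Lambda}{8}\pi_b\Big],\qquad
\phi(a)=\Lambda\sum_{i=1}^d\Big(\frac{a_i^2}{8}+K^4\max\{|a_i|-1,0\}^2\Big).$$

We say that branch $\sigma$ is \emph{discredited} at $x$ if $\|a_\sigma(x)\|_\infty>2$ or $\pi_\sigma(x)>K^4$. We say that $x$ is \emph{unresolved} if neither branch is discredited and $\|a_+(x)-a_-(x)\|_\infty>1/K$. At every other point the small model has a natural guess for $a_b(x)$.

We group the unresolved points using a set $V$ of centers. The set is fine in only $d-1$ directions, and this is where we save a factor of $\Lambda/\eps$. Let $V$ consist of the points of $[-4K^4\Lambda,4K^4\Lambda]^d$ that have some coordinate in $\frac{\Lambda}{12K}\mathbb{Z}$ and all remaining coordinates in $\frac{\eps}{4}\mathbb{Z}$. Then
$$|V|=O\big(K^5(K^4\Lambda/\eps)^{d-1}\big).$$

\begin{lemma}\label{lem:center}
Let $x$ be unresolved and let $g_\sigma=\nabla\phi(a_\sigma(x))$. Then $\|g_\sigma\|_\infty\le3K^4\Lambda$. Moreover, there are $v\in V$ and $\theta_+,\theta_-\in[1/3,2/3]$ with $\theta_++\theta_-=1$ such that the point $p=\theta_+g_++\theta_-g_-$ satisfies $\|p-v\|_\infty\le\eps/4$. These can be computed from $a_+(x)$ and $a_-(x)$ with $O(|V|)$ gates.
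\end{lemma}
\begin{proof}
The $i$th coordinate of $\nabla\phi(a)$ is an increasing function of $a_i$ with slope between $\Lambda/4$ and $3K^4\Lambda$. For $|a_i|\le2$ its absolute value is at most $\Lambda/2+2K^4\Lambda\le 3K^4\Lambda$. Since $x$ is unresolved, $g_+$ and $g_-$ differ by at least $\Lambda/(4K)$ in some coordinate. On the middle third of the segment between them, this coordinate therefore takes a value in $\frac{\Lambda}{12K}\mathbb{Z}$. Rounding the other coordinates gives a point of $V$ within distance $\eps/8$. To compute a valid choice, scan $V$ in a fixed order. For each $v$, the valid values of $\theta_+$ form an intersection of $d+1$ intervals, which can be found with $O(1)$ gates.
\end{proof}

\begin{algorithm}[Distill$(b,\Lambda,\cD)$]\label{alg:distill}
Let $i_0$ satisfy $\E[b\,r_{i_0}]\ge\Lambda$. Initialize $a_\pm=\pm e_{i_0}$ and $\pi_\pm=1$, and let $\eta=\eps\kappa/(320K^4\Lambda)$. Repeat:
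\begin{enumerate}
\item If $\E\ip{a_b}{r}\ge4dK\Lambda$, return $a_b/3$ as a steep test.
\item If the unresolved points have probability at most $K^{-2}$, stop as follows. Let $\hat a(x)=a_+(x)$ if branch $+$ is not discredited at $x$, and $\hat a(x)=a_-(x)$ otherwise. If $\E\ip{\hat a}{r}\ge\Lambda/4$, return $\hat a/3$ as a cheap test. Otherwise return $(a_b-\hat a)/6$ as a steep test.
\item For each unresolved $x$, compute $g_\pm(x)$, $\theta_\pm(x)$, $p(x)$ and $v(x)$ as in Lemma \ref{lem:center}, and let $w_\sigma=\theta_\sigma\pi_\sigma/K^4$. For each $v\in V$ define the piece
$$w^v(x)=w_b(x)\cdot\ind[x\text{ is unresolved and }v(x)=v].$$
If the flat pieces among these have total mass at least $2\kappa$, return them as a cover.
\item For each $w^v$ that is not flat, choose $h_v$ and $i_v$ with $\E[w^vh_v\,(r_{i_v}-v_{i_v})]>\frac{\eps}{2}\E[w^v]$, using Lemma \ref{lem:basic}. At each unresolved $x$ with $v(x)=v$, let
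$$u=h_v(x)\,e_{i_v},\qquad\lambda=\frac{8\eta\,\theta_+\theta_-}{K^4\Lambda}\ip{u}{g_+-g_-},$$
and update
$$a_\pm\leftarrow a_\pm+\eta\,w_\pm u,\qquad\pi_+\leftarrow\frac{\pi_+}{1+\lambda},\qquad\pi_-\leftarrow(1+\lambda)\pi_-.$$
Leave all other points unchanged.
\end{enumerate}
\end{algorithm}

The split $b$ influences which hypotheses are chosen in Step 4. Once they are chosen, however, $a_\pm(x)$ and $\pi_\pm(x)$ are computed without evaluating $b(x)$.

\begin{lemma}\label{lem:progress}
Each execution of Step 4 increases $\Phi$ by at least $\eta\eps\kappa/8$.
\end{lemma}
\begin{proof}
At an unresolved point both $\pi_+$ and $\pi_-$ lie in $[K^{-4},K^4]$, so $K^{-8}/3\le w_\sigma\le1$. The unresolved points have probability more than $K^{-2}$, so the pieces $w^v$ have total mass at least $4\kappa$. Since we did not return in Step 3, those that are not flat have total mass at least $\kappa$. Set $u=0$ at points that are not updated. Because $\|p(x)-v(x)\|_\infty\le\eps/4$, we obtain
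\begin{equation}\label{eq:violation}
\E\big[w_b\ip{u}{r-p}\big]\ge\eps\kappa/4.
\end{equation}

Now fix an updated point and a branch $\sigma$. The gradient of $\phi$ is $3K^4\Lambda$-Lipschitz, so the quantity $\ip{a_\sigma}{r}-\phi(a_\sigma)$ increases by at least
\begin{equation}\label{eq:first}
\eta\,w_\sigma\ip{u}{r-g_\sigma}-\tfrac32K^4\Lambda\eta^2.
\end{equation}
We have $\|g_+-g_-\|_\infty\le6K^4\Lambda$ and $\theta_+\theta_-\le1/4$, so $|\lambda|\le12\eta\le1/2$. Hence $\pi_\sigma$ increases by at most $(-\sigma\lambda+2\lambda^2)\pi_\sigma$. Using $g_\sigma-p=\sigma\theta_{-\sigma}(g_+-g_-)$, we can compute:
$$\frac{\Lambda}{8}\sigma\lambda\pi_\sigma
=\eta\,\frac{\theta_\sigma\pi_\sigma}{K^4}\ip{u}{\sigma\theta_{-\sigma}(g_+-g_-)}
=\eta\,w_\sigma\ip{u}{g_\sigma-p}.$$
So the quantity $-\frac{\Lambda}{8}\pi_\sigma$ increases by at least
\begin{equation}\label{eq:second}
\eta\,w_\sigma\ip{u}{g_\sigma-p}-36K^4\Lambda\eta^2.
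\end{equation}
When we add \eqref{eq:first} and \eqref{eq:second}, the terms in $g_\sigma$ cancel. Taking $\sigma=b(x)$ and applying \eqref{eq:violation}, we find that $\Phi$ increases by at least
$$\eta\eps\kappa/4-38K^4\Lambda\eta^2\ge\eta\eps\kappa/8,$$
where the inequality uses our choice of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:distill}]
Initially $\Phi\ge\Lambda-\Lambda/8-\Lambda/8=3\Lambda/4$, and by Lemma \ref{lem:progress} this remains true. We also have $\Phi\le\E\ip{a_b}{r}$, which is below $4dK\Lambda$ whenever the algorithm passes Step 1. So the number of rounds is
$$O\Big(\frac{K\Lambda}{\eta\eps\kappa}\Big)=O\big(K^{25}(\Lambda/\eps)^2\big).$$
Each round adds $O(|V|)$ gates to the program for $a_\pm$ and $\pi_\pm$, which gives the stated value of $s(\Lambda)$. The function $\hat a$ is computed from this program alone. Each of the other outputs needs one additional copy of the program for $b$. This proves the size bounds. A cover returned in Step 3 has the stated properties by construction.

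It remains to check the tests. A point is updated only while $\|a_\pm\|_\infty\le2$, so $\|a_\pm\|_\infty\le3$ at all times, and every returned test takes values in $[-1,1]^d$. If $a=a_b/3$ is returned in Step 1, then
$$\E\ip{a}{r}-K\Lambda\,\E\|a\|^2\ge\tfrac43dK\Lambda-dK\Lambda\ge\Lambda/24.$$

Suppose instead that the algorithm stops in Step 2. Since $\Phi\ge0$,
$$\E\Big[\phi(a_b)+\frac{\Lambda}{8}\pi_b\Big]\le\E\ip{a_b}{r}<4dK\Lambda.$$
The integrand on the left is nonnegative, and it is at least $K^4\Lambda/8$ wherever the true branch $b(x)$ is discredited. So the true branch is discredited with probability at most $32d/K^3\le K^{-2}$.

Consider a point that is not unresolved and whose true branch is not discredited. Either the other branch is discredited, and then $\hat a=a_b$, or else $\|a_+-a_-\|_\infty\le1/K$. In both cases $\|a_b-\hat a\|^2\le d/K^2$. The remaining points have probability at most $2K^{-2}$, and there $\|a_b-\hat a\|^2\le36d$. Therefore
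$$\E\|a_b-\hat a\|^2\le73d/K^2.$$
If $\E\ip{\hat a}{r}\ge\Lambda/4$, then $\hat a/3$ is a cheap test. Otherwise we use $\E\ip{a_b}{r}\ge\Phi\ge3\Lambda/4$ to see that $a=(a_b-\hat a)/6$ satisfies
$$\E\ip{a}{r}-K\Lambda\,\E\|a\|^2\ge\frac{\Lambda}{12}-\frac{73d\Lambda}{36K}\ge\frac{\Lambda}{24},$$
where the last step uses $K\ge50d$.
\end{proof}

\section{A Recursive Algorithm (For Multicalibration and Boosting)}\label{sec:algorithm}
We now combine distillation with level set boosting. The quantity that we control by induction is the following.

\begin{definition}
Let $c(\Lambda)$ be the least number $c$ such that every distribution over $\cX\times[0,1]^d$ has either a split of strength $\Lambda$ and size at most $c$, or a cover of mass at least $\kappa\Lambda$ and size at most $c$.
\end{definition}

We have $c(\eps)=O(1)$. Indeed, either the constant piece $1$ is flat, or Lemma \ref{lem:basic} turns a violating hypothesis into a split of strength $\eps$.

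\subsection{Moving Up One Scale}
Algorithm \ref{alg:amplify} passes from scale $\Lambda$ to scale $K\Lambda$. It maintains a model $m:\cX\to\R^d$ for the centered label $r$, a cover, and the weight $z:\cX\to[0,1]$ that the cover leaves over. Set
$$R=20dK\Lambda,\qquad\rho=\frac{\Lambda}{100d},$$
and partition $[-R,R]^d$ into $J=O(K^d)$ cubes of side at most $\rho$.

\begin{algorithm}[Amplify$(\Lambda,\cD)$]\label{alg:amplify}
Start with $m=0$, $z=1$ and the empty cover. Repeat:
\begin{enumerate}
\item If the cover has mass at least $\kappa K\Lambda$, return it.
\item If $\E[z\ip{m}{r}]\ge R^2/8$, return a threshold of a coordinate of $m$ that is a split of strength $K\Lambda$.
\item Choose the cube $Q$ for which the piece $z_Q=z\cdot\ind[m\in Q]$ has the largest mass. Let $o$ be its center, let $\cD'=\cD_{z_Q}$, and let $\mu=\E_{\cD'}[r]$.
\item If $|\mu_i-o_i|>3\rho/2$ for some $i$, add $\rho\,\sign(\mu_i-o_i)\,e_i$ to $m$ on the set $\{m\in Q\}$, and begin the next iteration.
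\item Recursively obtain, for $\cD'$, a split of strength $\Lambda$ or a cover of mass at least $\kappa\Lambda$. If it is a split $b$, replace it by the output of Distill$(b,\Lambda,\cD')$. Then:
\begin{itemize}
\item Given a cheap test $a$, add $\frac{\Lambda}{24d}\,a$ to $m$ on $\{m\in Q\}$.
\item Given a steep test $a$, add $K\Lambda\,a$ to $m$ on $\{m\in Q\}$.
\item Given a cover $(w_j)_j$, add the pieces $z_Qw_j$ to our cover and subtract them from $z$.
\end{itemize}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:amplify}
For $\eps\le\Lambda\le1$:
$$c(K\Lambda)\le O(K^{d+1})\cdot c(\Lambda)+O(K^{d+2})\cdot s(\Lambda).$$
\end{theorem}
\begin{proof}
We first check the outputs. Reweighting $\cD'$ by $w_j$ is the same as reweighting $\cD$ by $z_Qw_j$, so the pieces we collect are flat. Their sum is $1-z\le1$, so they form a cover. The model changes only where $\|m\|_\infty\le R$, and by at most $K\Lambda$ in each coordinate. Hence $\|m\|_\infty\le2R$ and $|\ip{m}{r}|\le2dR$ at all times. If we stop in Step 2, then the covered mass is below $\kappa K\Lambda$, and so
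$$\E\ip{m}{r}\ge R^2/8-2dR\cdot\kappa K\Lambda\ge R^2/10.$$
Some coordinate therefore satisfies $\E[\frac{m_i}{2R}\,r_i]\ge R/(20d)=K\Lambda$, and Lemma \ref{lem:basic} provides the required threshold.

Next we count iterations, using the reduction in squared error on the uncovered weight:
$$\Psi=\E\big[z\,(2\ip{m}{r}-\|m\|^2)\big].$$
We claim that each update of $m$ increases $\Psi$ by at least $\rho^2\,\E[z_Q]$, and that a steep update increases it by at least $\frac{1}{13}K\Lambda^2\,\E[z_Q]$.

In Step 4, the mean of $\sign(\mu_i-o_i)(r_i-m_i)$ under $\cD'$ is at least $\rho$. The gain per unit of mass is therefore at least $2\rho^2-\rho^2$. In Step 5 we have $\|m-\mu\|_\infty\le2\rho$ on $\{m\in Q\}$. The gain per unit of mass from adding $ta$ is
\begin{align*}
2t\,\E_{\cD'}\ip{a}{r-m}-t^2\,\E_{\cD'}\|a\|^2
&\ge2t\,\E_{\cD'}\ip{a}{r-\mu}-2t^2\,\E_{\cD'}\|a\|^2-\E_{\cD'}\|m-\mu\|^2\\
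&\ge2t\,\E_{\cD'}\ip{a}{r-\mu}-2t^2\,\E_{\cD'}\|a\|^2-\frac{\Lambda^2}{2500d}.
\end{align*}
Here $r-\mu$ is the centered label under $\cD'$, so the guarantees of Theorem \ref{thm:distill} apply. For a cheap test and $t=\Lambda/(24d)$, the gain is at least $\frac{\Lambda^2}{288d}-\frac{\Lambda^2}{2500d}\ge\rho^2$. For a steep test and $t=K\Lambda$, it is at least $\frac{K\Lambda^2}{12}-\frac{\Lambda^2}{2500d}\ge\frac{K\Lambda^2}{13}$. This proves the claim.

Removing mass from $z$ lowers $\Psi$ by at most $4dR$ times the mass removed. Consider any iteration that reaches Step 3. The total loss from removals so far is at most $4dR\cdot\kappa K\Lambda\le R^2/4$. Since we did not stop in Step 2,
$$-R^2/4\le\Psi\le2\,\E[z\ip{m}{r}]<R^2/4.$$
This has two consequences. First, the total gain from all earlier updates of $m$ is at most $R^2/2$. Second,
$$\E[z\|m\|^2]=2\,\E[z\ip{m}{r}]-\Psi\le R^2/2,$$
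so the part of $z$ on which $m\notin[-R,R]^d$ has mass at most $1/2$. The covered mass is below $\kappa K\le1/4$. It follows that $\E[z_Q]\ge1/(4J)$.

We can now bound the number of iterations of each kind, allowing one extra for the final update:
\begin{itemize}
\item Cheap updates and executions of Step 4 number $O(JR^2/\rho^2)=O(K^{d+2})$. Each adds $O(s(\Lambda))$ gates. For a cheap update, the split $b$ is not included in the program.
\item Steep updates number $O(JR^2/(K\Lambda^2))=O(K^{d+1})$. Each adds $O(c(\Lambda)+s(\Lambda))$ gates.
\item Each extension of the cover adds mass at least $\kappa\Lambda/(4J)$, since $2\kappa\ge\kappa\Lambda$. So there are $O(JK)=O(K^{d+1})$ of them. Each adds $O(c(\Lambda)+s(\Lambda))$ gates.
\end{itemize}
Summing these contributions gives the theorem.
\end{proof}

\subsection{Consequences for Multicalibration}
No split has strength greater than $1$. So at the top scale, the algorithm has to return a cover.

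\begin{theorem}\label{thm:cover}
For every $\cD$, every $\cH$, and all $\eps,\delta\in(0,1/2)$, there is a cover by $\eps$-flat pieces with mass at least $1-\delta$ and size at most
$$\eps^{-(d+1)}\cdot\exp\left(O\big(\sqrt{\log(1/\eps)}\big)\right)\cdot\log(1/\delta).$$
\end{theorem}
\begin{proof}
Let $L$ be the least integer with $K^L\eps>1$, and write $c_j=c(K^j\eps)/K^{j(d+1)}$. Theorems \ref{thm:distill} and \ref{thm:amplify} give $c_{j+1}=O(c_j+K^{4d+27})$ for $j<L$. Since $c_0=O(1)$ and $K^L\le K/\eps$, we conclude that
$$c(K^L\eps)\le e^{O(L)}K^{O(1)}\eps^{-(d+1)}.$$
There is no split of strength $K^L\eps$, so every distribution has a cover of this size with mass at least $\kappa$.

Start with $z=1$. Take such a cover for $\cD_z$, multiply its pieces by $z$, subtract them from $z$, and repeat. Each repetition shrinks $\E[z]$ by a factor of at least $1-\kappa$. So $\lceil\kappa^{-1}\ln(1/\delta)\rceil$ repetitions suffice, and the total size is at most
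\begin{equation}\label{eq:total}
e^{O(L)}K^{O(1)}\eps^{-(d+1)}\log(1/\delta).
\end{equation}
Finally, choose $K=\max\{50d,\exp(\sqrt{\ln(1/\eps)})\}$, so that $L=O(\sqrt{\log(1/\eps)})$.
\end{proof}

To obtain a predictor from a cover $(w_j)_j$, fix a grid of spacing at most $\eps$ in $[0,1]^d$ and a value $v_0\in[0,1]^d$ outside of it. On input $x$, with probability $w_j(x)$ predict the grid point nearest to $\bar y_{w_j}$. With the remaining probability predict $v_0$.

\begin{corollary}\label{cor:predictor}
This predictor $f$ has $O(\eps^{-d})$ values and satisfies the size bound of Theorem \ref{thm:cover}. It has $\Pr[f(x)=v_0]\le\delta$, and for every other value $v$ that it takes with positive probability:
$$\Big|\E\big[h(x)(y_i-v_i)\mid f(x)=v\big]\Big|\le2\eps\qquad\text{for all }h\in\cH,\ i\le d.$$
In particular $\err(f)\le2\eps+\delta$.
\end{corollary}
\begin{proof}
The conditional distribution given $f(x)=v$ is a mixture of distributions $\cD_{w_j}$. Each of these comes from a flat piece whose label mean is within $\eps$ of $v$ in every coordinate.
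\end{proof}

Applying the corollary with $\eps/3$ in place of both $\eps$ and $\delta$ proves the upper bound in Theorem \ref{thm:main}.

\begin{remark}
For $d=1$, \citet{globus2023} require $\sum_v\Pr[f(x)=v]\,\E[h(x)(y-v)\mid f(x)=v]^2\le\alpha$ for all $h\in\cH$ with $h^2\le B$. Their analysis allows $O(B/\alpha)$ rounds on $O(B/\alpha)$ level sets, and so $O((B/\alpha)^2)$ hypotheses. Apply Corollary \ref{cor:predictor} to the functions $h/\sqrt B$ with $\delta=\eps^2$. The sum is then at most $5B\eps^2$, so size $(B/\alpha)^{1+o(1)}$ suffices for a randomized predictor.
\end{remark}

\begin{remark}
Algorithm \ref{alg:amplify} makes $O(K^{d+2})$ recursive calls, and each run of Algorithm \ref{alg:distill} calls the weak learner $O(s(\Lambda))$ times. The whole construction therefore makes $\eps^{-(d+2)-o(1)}\log(1/\delta)$ calls to the weak learner.
\end{remark}

\subsection{Consequences for Boosting}
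The following condition is a version of the weak learning condition of \citet{globus2023}, stated for reweightings and in terms of correlation. Like theirs, it makes no assumption that the Bayes error is small.

\begin{definition}
We say that $\cH$ is a \emph{$(\beta,\gamma)$-weak learning class} for $\cD$ if no piece $w$ with $\E_{\cD_w}\|f^*(x)-\bar y_w\|^2>\beta$ is $\gamma$-flat.
\end{definition}

\begin{corollary}
Suppose $\cH$ is a $(\beta,\gamma)$-weak learning class for $\cD$, and let $\gamma,\delta\in(0,1/2)$. Then there is a deterministic model $F$ of size $\gamma^{-(d+1)-o(1)}\log(1/\delta)$ with
$$\E\|F(x)-y\|^2\le\E\|f^*(x)-y\|^2+\beta+d\delta.$$
\end{corollary}
\begin{proof}
Take the cover from Theorem \ref{thm:cover} with $\eps=\gamma$, let $z=1-\sum_jw_j$, and define $F(x)=\sum_jw_j(x)\bar y_{w_j}$. The excess squared error of $F$ is $\E\|F-f^*\|^2$. By convexity,
$$\E\|F-f^*\|^2\le\sum_j\E\big[w_j\|\bar y_{w_j}-f^*\|^2\big]+\E\big[z\|f^*\|^2\big]\le\beta+d\delta.\qedhere$$
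\end{proof}

For $d=1$ this matches, up to the subpolynomial factor, the $O(\gamma^{-2}\log(1/\delta))$ hypotheses that AdaBoost uses for noiseless classification.

\section{When Multicalibration Needs Many Hypotheses}\label{sec:lower}
We now show that the exponent $d+1$ cannot be lowered. The bound places no limit on how the hypotheses are combined. We say that $f$ \emph{uses only} $\cG\subseteq\cH$ if the distribution of $f(x)$ is determined by the values $(h(x))_{h\in\cG}$.

\begin{theorem}\label{thm:lower}
For every sufficiently small $\eps$ there are a distribution and a finite class $\cH$ such that, if a randomized predictor $f$ uses only $\cG$ and has $\err(f)\le\eps$, then $|\cG|=\Omega(\eps^{-(d+1)})$.
\end{theorem}
\begin{proof}
Let $M=\lfloor1/(100d\eps)\rfloor$ and $P=\{1/M,2/M,\dots,1\}^{d-1}$. For $d=1$ the set $P$ is a single point. Let $n$ be the largest odd integer below $(40\eps)^{-2}$. Draw $x=(q,\xi)$ uniformly from $P\times\{-1,1\}^n$, and set
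$$y=\Big(q,\ \ind\Big[\sum_j\xi_j>0\Big]\Big).$$
The class $\cH$ consists of the constant $1$, the functions $\sign(q_i-t)$ for $i<d$ and $t\in[0,1]$, the functions $h_{q',j}(x)=\ind[q=q']\,\xi_j$, and their negations. Suppose that $\err(f)\le\eps$ and $|\cG|\le|P|n/10^4$. We derive a contradiction, which proves the theorem because $|P|n=\Omega(\eps^{-(d+1)})$.

For $i<d$, testing level set $v$ with $\sign(q_i-v_i)$ shows that $\E|q_i-f_i(x)|\le\eps$. Let $q(v)$ be a point of $P$ nearest to the first $d-1$ coordinates of $v$. By Markov's inequality,
$$\Pr[q(f(x))\ne q]\le2dM\eps\le0.02.$$

Let $I_q=\{j:h_{q,j}\in\cG\text{ or }-h_{q,j}\in\cG\}$, and define $S=\sum_{j\in I_q}\xi_j$ and $U=\sum_{j\notin I_q}\xi_j$. Test level set $v$ with each of the functions $h_{q(v),j}$ for $j\notin I_{q(v)}$, and sum the results. There are at most $n$ such functions, so
$$n\cdot\err(f)\ge\E\big[\ind[q(f(x))=q]\cdot U\cdot(y_d-f_d(x))\big].$$
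Condition on $q$, on the coordinates of $\xi$ in $I_q$, and on $f(x)$. Then $U$ is still a sum of independent uniform signs. Since $n$ is odd we have $|U|\ne|S|$, and pairing $U$ with $-U$ gives
$$n\cdot\err(f)\ge\tfrac12\,\E\big[\ind[q(f(x))=q]\cdot\ind[|U|>|S|]\cdot|U|\big].$$

At least $99\%$ of the points $q$ have $|I_q|\le n/100$. For such a $q$, Chebyshev's inequality gives $\Pr[|S|\ge\sqrt n/2]\le0.04$. Since $\E U^2\ge0.99n$ and $\E U^4\le3(\E U^2)^2$, the Paley--Zygmund inequality gives
$$\Pr[|U|\ge\sqrt n/2]\ge\tfrac13(1-1/3.96)^2>0.18.$$
So with probability at least $0.99\cdot0.14-0.02>0.1$, we have both $|U|\ge\sqrt n/2>|S|$ and $q(f(x))=q$. Therefore $\err(f)\ge1/(40\sqrt n)>\eps$, a contradiction.
\end{proof}

This completes the proof of Theorem \ref{thm:main}. When $d=1$, the tests in the proof do not depend on $v$, so the bound also applies to predictors that are merely multiaccurate.

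\begin{remark}
For $k$ classes, take $d=k-1$ and let $y$ consist of the indicators of the first $k-1$ classes. The residual of the last class is minus the sum of the others. So the upper bound applies, if we round to a grid in the simplex and change $\eps$ by a constant factor. For the lower bound, draw class $i\le d$ with probability $y_i/d$ in the construction above. Since $\err(f)$ depends on the labels only through $f^*$, this again changes $\eps$ by a constant factor. The optimal exponent for $k$ classes is thus exactly $k$.
\end{remark}

\section{Deterministic Predictors and Circuits}\label{sec:deterministic}
Randomness enters our construction in one place: the pieces returned by Algorithm \ref{alg:distill} are fractional. In this section we round them using hash functions. Rounding a piece could be harmful if it had a few heavy points. To rule this out, we add the hash functions to the class for which we demand flatness.

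Assume that $\cX$ and $\cH$ are finite. Let $\ell$ be even, and let $\cR$ be a family of functions $\cX\to\{-1,1\}$ such that the values of a uniformly random member are uniform and $\ell$-wise independent. Programs may now evaluate members of $\cR$ at unit cost.

\begin{lemma}\label{lem:round}
Let $w$ be a piece with values in $\{0\}\cup[\tau,1]$ that is $\eps_0$-flat for $\cH\cup\cR$. Suppose that $2^\ell>2d|\cH|/\tau$. Then there is a $\{0,1\}$-valued piece $\tilde w$, supported inside the support of $w$, that has at least half the mass of $w$ and is $(24\eps_0/\tau)$-flat for $\cH$. It is computed from $w$ with $O(\log(1/\eps_0))$ additional gates.
\end{lemma}
\begin{proof}
Let $W=\E[w]$, so that the support of $w$ has probability at most $W/\tau$. Use $\lceil\log_2(1/\eps_0)\rceil$ independent members of $\cR$ as the binary digits of a number $T(x)\in[0,1)$, and let $\tilde w(x)=\ind[T(x)<w(x)]$. These variables are $\ell$-wise independent. Their means $w'(x)$ vanish outside the support of $w$ and satisfy $w\le w'\le w+\eps_0$.

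Fix $h\in\cH$ and $i\le d$, and define
$$\zeta(x)=\Pr[x]\,(f^*_i(x)-\bar y_{w,i}),\qquad Z=\sum_x(\tilde w(x)-w'(x))\,h(x)\,\zeta(x).$$
The $\ell$th moment of $Z$ is the same as if the variables $\tilde w(x)$ were fully independent. Let $\xi_x$ be independent uniform signs. Then, computing under full independence:
$$\E[Z^\ell]\le2^\ell\,\E\Big(\sum_x\xi_x\tilde w(x)h(x)\zeta(x)\Big)^\ell
\le\Big(\frac2\tau\Big)^\ell\E\Big(\sum_x\xi_xw(x)\zeta(x)\Big)^\ell
\le\Big(\frac{2\eps_0W}{\tau}\Big)^\ell.$$
The first inequality is symmetrization. The second holds because $|\tilde wh|\le w/\tau$, and only even powers survive when the moment is expanded. For the third, replace the signs by a random member of $\cR$, which does not change the moment, and use that $w$ is flat for $\cR$.

By Markov's inequality and a union bound, $|Z|\le4\eps_0W/\tau$ for all $h$ and $i$, except with probability $d|\cH|2^{-\ell}<\tau/2$. The mass of $\tilde w$ is at most $W/\tau$ and has expectation at least $W$. So it is at least $W/2$ with probability at least $\tau/2$. Fix an outcome in which both events hold. Then for all $h$ and $i$:
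$$\big|\E[\tilde w\,h\,(y_i-\bar y_{w,i})]\big|\le\frac{4\eps_0W}{\tau}+\frac{\eps_0W}{\tau}+\eps_0W\le\frac{12\eps_0}{\tau}\E[\tilde w].$$
The three terms account for $Z$, for $w'-w$, and for $w$ itself. As in Lemma \ref{lem:basic}, recentering at $\bar y_{\tilde w}$ at most doubles this bound.
\end{proof}

\begin{theorem}\label{thm:deterministic}
There is a constant $C$ such that if $\ell\ge C\log(|\cH|/\eps)$, then Corollary \ref{cor:predictor} holds with a deterministic predictor, computed by a program over $\cH\cup\cR$.
\end{theorem}
\begin{proof}
Choose $K$ from $\eps$ as in the proof of Theorem \ref{thm:cover}, and let $\tau=K^{-8}/3$ and $\eps_0=\eps\tau/24$. For large enough $C$ we have $2^\ell>2d|\cH|/\tau$. Run the construction with accuracy $\eps_0$ for the class $\cH\cup\cR$, closed under negation. Whenever Algorithm \ref{alg:distill} returns a cover, apply Lemma \ref{lem:round} to each of its pieces, under the distribution of that call. The rounded pieces are disjoint sets. They are $\eps$-flat for $\cH$, and their total mass is at least $\kappa\ge\kappa\Lambda$.

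The proofs of Theorems \ref{thm:amplify} and \ref{thm:cover} use only the mass and size of the covers they receive, and pass on their flatness unchanged. So they apply as before, with $s(\Lambda)$ multiplied by $O(\log(1/\eps_0))$. By induction, every uncovered weight $z$ and every returned piece is now $\{0,1\}$-valued, so the predictor is deterministic. Replacing $\eps$ by $\eps_0$ in \eqref{eq:total} costs only a factor of $K^{O(1)}$.
\end{proof}

\begin{corollary}
Let $\cD$ be a distribution over $\{0,1\}^n\times[0,1]$, and let $\cH$ consist of the functions computed by Boolean circuits of size $t\ge n$. There is a Boolean circuit of size
$$O(n^2\,t\log t)\cdot\eps^{-2-o(1)}\log(1/\delta)$$
that computes a predictor with $O(1/\eps)$ values and the guarantees of Corollary \ref{cor:predictor}.
\end{corollary}
\begin{proof}
We have $\log|\cH|=O(t\log t)$, so we can take $\ell=O(t\log t+\log(1/\eps))$. Let $\cR$ consist of one output bit of each polynomial of degree less than $\ell$ over $\mathbb{F}_{2^n}$. Each member has a circuit of size $O(\ell n^2)$.

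It remains to implement the arithmetic in Theorem \ref{thm:deterministic}. The only non-Boolean quantities carried between steps are $m$, $a_\pm$ and $\pi_-$, since we can define $\pi_+=1/\pi_-$. They are bounded by $K^{O(1)}$, and on their range the integrands of $\Phi$ and $\Psi$ are $K^{O(1)}$-Lipschitz. Every update increases the relevant potential by at least $\eps^{O(1)}$. So if we compute each update from the stored values to $O(\log(1/\eps))$ bits, and make all decisions from the stored values, we keep at least half of each gain. Lemma \ref{lem:center} leaves a slack of $\eps/8$, so $\theta_\pm$ can be chosen with the same precision. Each arithmetic gate then costs $\mathrm{polylog}(1/\eps)$ Boolean gates.
\end{proof}

\end{document}
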